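# TIGHT MOMENT BOUNDS IN PROBABILITY THEORY: THE EXPONENT OF THEIR COMPLEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to compute the best upper bound on $P(X\in S)$ from the moments up to order $k$ of a random vector in $\mathbb R^n$ or $\mathbb R^n_+$. Suppose that the moment vector lies in the interior of the feasible set with a known margin, and that $S$ is a union of polyhedra, each defined by at most $m$ inequalities. We give a randomized algorithm that computes the bound within $\epsilon$ in time $(k+3)^ne^{m/k}$ times a polynomial in the input length, where $\epsilon$ and the margin are written in binary. It rests on a continuation method that minimizes any polynomial of degree $k$ over a box in time $(k+3)^n$ times a polynomial.

Under the strong exponential time hypothesis, the exponent $n$ is optimal when $k$ grows regularly to infinity and $k\le n^{1+o(1)}$. This holds even if $S$ is a fixed half-space, a distribution with the given moments is supplied, and we need only decide whether the bound is below $0.01$ or above $0.99$. Under the exponential time hypothesis, the half-space problem in this range is neither polynomial nor NP-hard, although it is NP-hard for fixed $k\ge4$ and solvable in randomized polynomial time for $k\ge n^{1+c}$. Both hypotheses are taken in their randomized form.

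**Key words.** probability bounds, moment problem, polynomial optimization, homotopy continuation, exponential time hypothesis

**AMS subject classifications.** 60E15, 65H14, 68Q17, 90C60

## 1. Introduction

An inequality of Chebyshev type turns information on moments into a bound on a probability. For one random variable, the best such inequality can be computed efficiently from any number of moments. For many variables, the problem becomes NP-hard at the fourth moment. These facts, established by Bertsimas and Popescu [3], leave three questions open.

1. *How fast can the best inequality be computed, as a function of the dimension $n$ and the order $k$?*
2. *Where does tractability end when $n$ and $k$ grow together?*
3. *Is the answer different if the moments are known to be feasible, the event is simple, and a rough estimate suffices?*

To state our answers, let $J_k$ be the set of $\kappa\in\mathbb Z_+^n$ with $|\kappa|=\sum_i\kappa_i\le k$, and let $N=|J_k|=\binom{n+k}{n}$. Throughout, $\Omega$ is $\mathbb R^n$ or $\mathbb R^n_+$. A measure $\mu$ on $\Omega$ has moment vector $\sigma\in\mathbb R^{J_k}$ if $\int x^\kappa d\mu=\sigma_\kappa$ for all $\kappa\in J_k$.

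**Definition 1.1.** *A vector $\sigma$ with $\sigma_0=1$ has margin $\delta\in(0,1]$ if every $\sigma'$ with $\|\sigma'-\sigma\|_\infty\le\delta$ is the moment vector of a nonnegative measure on $\Omega$.*

Having a positive margin is the usual interior point condition for strong duality.

**The $(n,k,\Omega)$-bound problem.** We are given a rational vector $\sigma$, a rational margin $\delta$ for it, a set $S\subseteq\Omega$, and a rational $\epsilon>0$. The task is to compute, within $\epsilon$, the tight bound
$$Z(S)=\sup\{\mu(S):\ \mu\ge0\text{ is a measure on }\Omega\text{ with moment vector }\sigma\}.$$

We count bit operations and write $L$ for the input length. Moment vectors and polynomials are listed in full, so $L\ge N$. Numbers are written in binary, so a polynomial in $L$ depends polynomially on $\log(1/\epsilon)$ and $\log(1/\delta)$. A randomized algorithm may fail with probability $\beta$, which is also part of its input.

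Our lower bounds use the randomized forms of two standard hypotheses [9], [10].

- The *exponential time hypothesis* (ETH): for some $\gamma>0$, 3-SAT on $M$ variables cannot be solved in time $O(2^{\gamma M})$.
- The *strong exponential time hypothesis* (SETH): for every $\gamma<1$ there is an $r$ such that $r$-SAT cannot be solved in time $O(2^{\gamma M})$.

**Literature and historical perspective.** Marshall and Olkin [15] found the tight bound for convex sets when $k=2$, and Isii [11] established duality in general. Kemperman [12] drew attention to the lack of algorithms. Bertsimas and Popescu [3] gave efficient ones for $n=1$, for $k=1$ on $\mathbb R^n_+$, and for $k\le3$ on $\mathbb R^n$. They proved NP-hardness for each fixed $k\ge k_0$, where
$$k_0=4\ \text{ if }\Omega=\mathbb R^n,\qquad k_0=2\ \text{ if }\Omega=\mathbb R^n_+.$$
Their reductions take $S=\Omega$, so the difficulty they exhibit is that of recognizing feasible moments. Scheiderer [19] later showed that moment cones generally have no exact semidefinite formulation.

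The dual problem requires the global minimization of polynomials. The algorithms of real algebraic geometry [1], [16] do this over a set defined by $m$ inequalities of degree $k$ in time $((m+1)k)^{O(n)}\operatorname{poly}(L)$. See [8] for their application to moment problems. The best worst-case bounds known to us for finding all critical points are roughly quadratic in the Bézout number, which is $(k-1)^n$ in the unconstrained case, and they require regularity assumptions [17], [24]. The standard analyses of homotopy methods are polynomial in a condition number [20], hold on average [2], or are polynomial in the inverse size of a random perturbation [4]. They do not give polynomial dependence on $\log(1/\epsilon)$ for arbitrary inputs.

We use several ideas from this literature. Deforming a system by pure powers of the variables goes back at least to Canny [5]. Following paths by power series appears in van der Hoeven [23], and choosing the step from the nearest singularity appears in Telen, Van Barel, and Verschelde [21]. The closest precedent for our step count is the work of Kim, Martens, and Sutherland [13], who bound the average cost of path lifting for a univariate polynomial through its critical values. Packing Boolean variables into a larger domain is a standard source of lower bounds [14], [22].

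**Goals and contributions.** Our goal is to find upper and lower bounds with the same exponent. The paper proceeds as follows.

1. In section 2, we reduce the bound problem to approximate polynomial minimization on a bounded set.
2. In section 3, we show how to follow all $d^n$ paths of a suitable homotopy in total time $d^n\operatorname{poly}(L)$. A ramification point of index $\nu$ can limit the step size of at most $\nu$ paths at a time, and these indices sum to at most $2nd^n$.
3. In section 4, we obtain the algorithm for tight bounds on unions of polyhedra. We also treat sets defined by polynomial inequalities, with a tolerance in those inequalities.
4. In section 5, we encode satisfiability on about $n\log_2k$ variables in the moments of an explicit distribution. This yields the lower bounds and the classification in Table 1.

**Table 1.** *The bound problem for $S=\{x\in\Omega:x_1\le1\}$. Factors $\operatorname{poly}(L)$ are omitted. Theorem 5.4 gives the precise statements, including the regularity required of $k=k(n)$.*

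| Order $k$ | Randomized time | Lower bound | Status |
|---|---|---|---|
| $k<k_0$ | polynomial [3] | | polynomial |
| fixed $k\ge k_0$ | $(k+3)^n$ | $2^{cn}$ (ETH) | NP-hard |
| $k\to\infty$, $k\le n^{1+o(1)}$ | $k^{(1+o(1))n}$ | $k^{(1-o(1))n}$ (SETH) | neither polynomial nor NP-hard (ETH) |
| $k\ge n^{1+c}$ | polynomial | | polynomial |

For example, when $k=n$ the optimal time under SETH is $N^{(1/2+o(1))\log_2\log_2N}\operatorname{poly}(L)$.

## 2. The dual formulation of the $(n,k,\Omega)$-bound problem

In this section, we reduce the bound problem to an approximate separation problem on a box.

We call a positive rational number *moderate* if it can be computed in time $\operatorname{poly}(L)$. It then lies between $2^{-\operatorname{poly}(L)}$ and $2^{\operatorname{poly}(L)}$. On a ball of moderate radius, the input polynomials, their derivatives, and determinants formed from them have moderate upper bounds.

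For a polynomial $g=\sum_\kappa g_\kappa x^\kappa$, put $\langle g,\sigma\rangle=\sum_\kappa g_\kappa\sigma_\kappa$. Norms of $g$ refer to its coefficients, and $\chi_S$ is the indicator of $S$.

**Theorem 2.1** (Isii [11]; see [3, Theorem 2.2]). *If $\sigma$ has a positive margin and $S$ is a Borel set, then*
$$Z(S)=\inf\{\langle g,\sigma\rangle:\ \deg g\le k,\ g\ge\chi_S\text{ on }\Omega\}.\tag{2.1}$$

If $g\ge0$ on $\Omega$, Definition 1.1 gives $\langle g,\sigma\rangle\ge\delta\|g\|_1$. Hence the infimum is attained, at a polynomial with $\|g\|_1\le1/\delta$.

**Proposition 2.2.** *Let $k\ge2$, let $\sigma$ have margin $\delta$, let $0<\epsilon\le1/2$, and let $S\subseteq S'\subseteq\Omega$ be Borel sets. There is a moderate $R\ge1$ for which $Q=\Omega\cap[-R,R]^n$ has the following property. Suppose that an oracle, given a rational polynomial $g$ of degree at most $k$, either*

(i) *returns a rational point $x\in Q$ of polynomial length with $g(x)<\chi_{S'}(x)$, or*

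(ii) *correctly reports that $g\ge\chi_S-\epsilon$ on $Q$.*

*Then a number in $[Z(S)-2\epsilon,\ Z(S')+3\epsilon]$ can be computed in polynomial time with this oracle.*

*Proof.* If $\Omega=\mathbb R^n$ and $k$ is odd, every feasible polynomial in (2.1) has degree at most $k-1$, and we replace $k$ by $k-1$. Thus we may assume that $\omega(x)=\sum_ix_i^k$ is at least $\|x\|_\infty^k$ on $\Omega$. Put $C=2N/\delta+1$ and choose $R\ge1$ with $(2C+1)\langle\omega,\sigma\rangle/R\le\epsilon$.

Suppose that $\|g\|_\infty\le2/\delta$ and that (ii) holds. Let $\bar g=g+\epsilon$, and let $\bar g_k$ be its homogeneous part of degree $k$. For $v\in\Omega$ with $\|v\|_\infty=1$ and for $s\ge1$,
$$|\bar g(sv)-s^k\bar g_k(v)|\le Cs^{k-1}.$$
Since $\bar g(Rv)\ge0$, we have $\bar g_k(v)\ge-C/R$. Hence $\bar g(sv)\ge-2Cs^k/R$ for $s\ge R$. It follows that $\bar g+(2C+1)\omega/R$ is at least 1 on $\Omega\setminus Q$ and at least $\chi_S$ on $Q$. Therefore
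$$Z(S)\le\langle g,\sigma\rangle+2\epsilon.\tag{2.2}$$

For a threshold $z$, apply the central-cut ellipsoid method [7, Theorem 3.2.1] to
$$K_z=\{g:\ \|g\|_\infty\le2/\delta,\ \ \langle g,\sigma\rangle\le z,\ \ g\ge\chi_{S'}\text{ on }Q\}.$$
When a center satisfies the first two constraints, call the oracle. Outcome (i) gives a valid cut. On outcome (ii), stop and accept $z$. By (2.2), acceptance implies $Z(S)\le z+2\epsilon$.

If $z\ge Z(S')+2\epsilon$, then $K_z$ contains the ball of radius $\epsilon/(NR^k+\|\sigma\|_1)$ about $g^*+\epsilon$, where $g^*$ is optimal for $S'$. In that case $z$ is accepted within a polynomial number of iterations. We reject $z$ if this number is exceeded. Bisection on $[0,1]$, down to an interval of length at most $\epsilon$, gives the required number as the upper endpoint. □

## 3. Polynomial systems in time linear in the Bézout number

In this section, we develop the main subroutine. Let $d\ge2$, and let $G:\mathbb C^n\to\mathbb C^n$ have components
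$$G_i(x)=x_i^d+f_i(x),\qquad f_i\in\mathbb Q[x_1,\dots,x_n],\quad\deg f_i<d.\tag{3.1}$$
Put $D=d^n$. We write $G'$ for the Jacobian matrix, $J=\det G'$, and $|\cdot|$ for the Euclidean norm.

**Theorem 3.1.** *Let $c$ be uniform on $[0,1]^{2n}\subset\mathbb C^n$. There is an algorithm that, given $G$, an accuracy $\epsilon$, and $\beta$, reads polynomially many binary digits of $c$ and runs in time $D\operatorname{poly}(L)$. With probability at least $1-\beta$, it returns approximations within $\epsilon$ to all solutions of $G(x)=c$.*

The proof occupies the rest of the section. We begin with standard local estimates.

**Lemma 3.2.** *Let $F:\mathbb C^n\to\mathbb C^n$ be a polynomial map and let $\Lambda\ge2$. Suppose that $\|F'(x_0)^{-1}\|\le\Lambda$ and that $F'$ is $\Lambda$-Lipschitz on the unit ball about $x_0$. Let $U$ be the closed ball of radius $1/(2\Lambda^2)$ about $x_0$.*

(a) *For $x,y\in U$ we have $|F(x)-F(y)|\ge|x-y|/(2\Lambda)$. Moreover, $F$ has a holomorphic inverse with values in $U$ on the open ball of radius $1/(4\Lambda^3)$ about $F(x_0)$.*

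(b) *A Newton step for the equation $F(x)=F(x_0)$, taken from $x\in U$, has error at most $\Lambda^2|x-x_0|^2$.*

(c) *Let $\xi\le1/(4\Lambda^2)$. If a polynomial map $E$ satisfies $|E|\le\xi/(2\Lambda)$ and $\|E'\|\le1/(4\Lambda)$ on $U$, then $F+E$ takes the value $F(x_0)$ within distance $\xi$ of $x_0$.*

*Proof.* The derivative of $x\mapsto x-F'(x_0)^{-1}F(x)$ has norm at most $\Lambda^2|x-x_0|\le1/2$ on $U$. The contraction principle gives (a). We also get $\|F'(x)^{-1}\|\le2\Lambda$ on $U$, which with Taylor's formula gives (b). For (c), the map
$$x\mapsto x-F'(x_0)^{-1}\big(F(x)+E(x)-F(x_0)\big)$$
is a contraction with factor $1/2$ of the ball of radius $\xi$ about $x_0$ into itself. □

### 3.1. The homotopy and its conditioning

With $\mathbf 1=(1,\dots,1)$, we follow the solutions of
$$G(x)=c+t\mathbf 1\tag{3.2}$$
as $t$ decreases from a large value $T$ to 0.

Let $H\ge1$ bound every $\|f_i\|_1$. Looking at a largest coordinate shows that $G(x)=y$ implies $\|x\|_\infty\le H+\|y\|_\infty$. The leading forms $x_i^d$ have no common nonzero root, so every fiber of $G$ has $D$ points counted with multiplicity.

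For $t=T=\tau^d$ and $x=\tau y$, equation (3.2) becomes
$$y_i^d+\tau^{-d}\big(f_i(\tau y)-c_i\big)=1.$$
On $\|y\|_\infty\le2$, the second term and its derivatives are bounded by $1/\tau$ times a moderate number independent of $\tau$. Take $\tau$ to be a sufficiently large moderate power of two. Lemma 3.2(c) then gives $D$ distinct solutions, one near each vector of $d$th roots of unity. The contraction in its proof computes each of them to any moderate accuracy in polynomial time. These are our starting points.

Put $B=n(H+2+2T)$. For complex $|t|\le2T$, every solution of (3.2) satisfies $|x|\le B$.

**Lemma 3.3.** *There is a moderate $\theta>0$ such that, with probability at least $1-\beta$, we have $|J(x)|\ge\theta$ for every solution $x$ of (3.2) and every $t\in[0,T]$.*

*Proof.* The critical values of $G$ form a semialgebraic set of real dimension at most $2n-2$. Almost surely the segment $c+[0,T]\mathbf 1$ avoids them, and the solutions form $D$ analytic paths. Along each path,
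$$\frac{d}{dt}J(x(t))^2=2\,\nabla J(x(t))^{\mathsf T}\operatorname{adj}\big(G'(x(t))\big)\mathbf 1.$$
The right side has a moderate bound $\Lambda_1\ge1$ on $|x|\le B$.

Let $\theta\le1$ and $A=\{x:|x|\le B,\ |J(x)|\le2\theta\}$. If $|J|<\theta$ somewhere on a path, then that path lies in $A$ during a time interval of length $\theta^2/\Lambda_1$.

The real Jacobian of $G$ is $|J|^2$, so $\operatorname{vol}G(A)\le4\theta^2\operatorname{vol}A$. The expected time that $c+t\mathbf 1$ spends in $G(A)$ is at most $T\operatorname{vol}G(A)$. By Markov's inequality, the probability of failure is at most $4\Lambda_1T\operatorname{vol}A$.

For each $x$, the polynomial $s\mapsto J(x+s\mathbf 1)$ has degree $q=n(d-1)$ and leading coefficient $d^n\ge2$. Its modulus exceeds $2\theta$ outside $q$ discs of radius $\theta^{1/q}$. Integrating over the complex lines parallel to $\mathbf 1$ gives
$$\operatorname{vol}A\le(2B)^{2n-2}\,nq\pi\,\theta^{2/q}.$$
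A sufficiently small moderate $\theta$ now proves the lemma. □

Assume from now on that the conclusion of Lemma 3.3 holds, and call the paths $x^1(t),\dots,x^D(t)$. By Cramer's rule, there is a moderate $\Lambda\ge2nT$ that bounds $\|G'^{-1}\|$ on all paths. We take it large enough to bound $|G|$, $\|G'\|$, and the Lipschitz constant of $G'$ on $|x|\le4B$ as well. Lemma 3.2 then applies at every point of every path.

### 3.2. The radii of convergence

Let $\rho_j(t)$ be the smaller of $T$ and the radius of convergence of the Taylor series of $x^j$ at $t$. Re-expanding the series at a nearby point shows that $\rho_j$ is 1-Lipschitz. Lemma 3.2(a) gives
$$\rho_j(t)\ge\rho_0:=1/(8n\Lambda^3).$$
This bound is exponentially small. The next proposition shows that, on average over the paths, only its logarithm matters.

**Proposition 3.4.** *For almost every $c$ satisfying the conclusion of Lemma 3.3,*
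$$\sum_{j=1}^D\int_0^T\frac{dt}{\rho_j(t)}\le D+4nD\Big(1+\ln\frac T{\rho_0}\Big).$$

*Proof.* By Sard's theorem, almost every $c$ is a regular value of $(x,t)\mapsto G(x)-t\mathbf 1$. Then (3.2) defines a smooth complex curve $\mathcal C\subset\mathbb C^{n+1}$. The projection $\pi(x,t)=t$ is proper on $\mathcal C$ and has finite fibers. Let $\nu_z$ be its ramification index at $z\in\mathcal C$.

We first count the ramification. The vector $(\operatorname{adj}(G')\mathbf 1,\ J)$ is tangent to $\mathcal C$. It is nowhere zero on $\mathcal C$, because its entries are, up to sign, the maximal minors of the rank $n$ matrix $[G',-\mathbf 1]$. Thus, in a local coordinate, the derivative of $\pi$ is a nonvanishing multiple of $J$. It follows that $J|_{\mathcal C}$ vanishes to order $\nu_z-1$ at $z$.

After eliminating $t$, the curve is defined by $n-1$ equations of degree $d$, and $J$ has degree $n(d-1)$. By Bézout's inequality [6, section 12.3], the isolated solutions of a square system, counted with multiplicity, number at most the product of the degrees. Hence
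$$\sum_{z:\,\nu_z\ge2}\nu_z\le2\sum_z(\nu_z-1)\le2n(d-1)d^{n-1}\le2nD.\tag{3.3}$$

Next, fix $t\in[0,T]$ and an index $j$ with $\rho_j(t)<T$. The Taylor series of $x^j$ defines a bounded holomorphic section of $\pi$ on its disc of convergence. At each boundary point of the disc, the cluster set of the section is connected and lies in a finite fiber. So the section has a limit there. If $\pi$ is unramified at that limit, the section extends across the boundary point.

A power series has a singularity on its circle of convergence, so some boundary limit $z$ is ramified. Assign $j$ to one such $z$. Then $\rho_j(t)=|t-\pi(z)|$.

We claim that at most $\nu_z$ indices are assigned to $z$. Their sections are all defined on the same disc. Two of them cannot meet: $\pi$ is unramified at every point of a section, so they would agree near the meeting point and hence at $t$. All these sections tend to $z$, and $\pi$ is at most $\nu_z$-to-one near $z$. This proves the claim.

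Consequently,
$$\sum_{j=1}^D\frac1{\rho_j(t)}\le\frac DT+\sum_{z:\,\nu_z\ge2}\frac{\nu_z}{\max(|t-\pi(z)|,\rho_0)}.$$
For every $w\in\mathbb C$, the integral of $1/\max(|t-w|,\rho_0)$ over $[0,T]$ is at most $2+2\ln(T/\rho_0)$. The proposition follows from (3.3). □

### 3.3. A continuation algorithm

It remains to take steps comparable to $\rho_j(t)$ without knowing this radius. Set
$$M=\lceil\log_2(32\Lambda^4)\rceil,\qquad\xi=\min\Big(\epsilon,\ \frac1{2\Lambda^2}\Big(\frac{\rho_0}{4T}\Big)^M\Big).$$

**Algorithm A.** For each $j$, begin with $t=T$ and a point $\tilde x\in\mathbb Q(i)^n$ within $\xi$ of $x^j(T)$. Repeat the following until $t=0$.

1. Compute exactly the polynomial $y(s)=\sum_{l=0}^M\tilde a_ls^l$ such that $\tilde a_0=\tilde x$ and
$$G(y(s))=G(\tilde x)+s\mathbf 1\pmod{s^{M+1}}.$$
2. Find the largest $h\in\{T,T/2,T/4,\dots\}$ such that $|\tilde a_l|(4h)^l\le2B$ for $1\le l\le M$.
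3. Put $s=-\min(h,t)$ and replace $t$ by $t+s$. Starting from $y(s)$, apply Newton's method with rounding to (3.2), to obtain a new $\tilde x$ of polynomial length within $\xi$ of $x^j(t)$.

*Proof of Theorem 3.1.* We check that the steps are long, that they stay on the path, and that they are cheap.

*Length of a step.* Let $a_l$ be the Taylor coefficients of $x^j$ at $t$, and let $\Psi$ be the local inverse of $G$ at $x^j(t)$. For $|s|\le\rho_0$, both $\Psi(c+(t+s)\mathbf 1)$ and $\Psi(G(\tilde x)+s\mathbf 1)$ are defined. By Lemma 3.2(a), they differ by at most $2\Lambda^2\xi$. Cauchy's estimates give, for $l\le M$,
$$|\tilde a_l-a_l|\,(4T)^l\le2\Lambda^2\xi\,(4T/\rho_0)^l\le1,\qquad|a_l|\le B\rho_j(t)^{-l}.$$
Every $h\le\rho_j(t)/4$ therefore passes the test in step 2. So the chosen $h$ is at least $\rho_j(t)/8$.

*Correctness of a step.* The test ensures that $|y(s)|\le4B$ for $|s|\le2h$. On this disc the polynomial $G(y(s))-G(\tilde x)-s\mathbf 1$ is bounded by $3\Lambda$, and it vanishes to order $M+1$ at 0. The Schwarz lemma and the inequality $\xi\le2^{-M}$ give
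$$|G(y(s))-c-(t+s)\mathbf 1|\le4\Lambda2^{-M}\qquad(|s|\le h).$$
Let $s$ decrease from 0 to $-\min(h,t)$. As long as $|y(s)-x^j(t+s)|\le1/(2\Lambda^2)$, Lemma 3.2(a) improves this bound to
$$|y(s)-x^j(t+s)|\le8\Lambda^22^{-M}\le1/(4\Lambda^2).$$
By continuity, the improved bound holds throughout. By Lemma 3.2(b), each Newton iteration in step 3 then divides the error by at least four, apart from rounding. Polynomially many iterations and digits of $c$ suffice.

*Cost.* The coefficients $\tilde a_l$ are found successively by solving linear systems with matrix $G'(\tilde x)$. Clear denominators in the expansion of $G$ at $\tilde x$, and let $\Delta$ be the determinant of the resulting linear part. Induction shows that $\Delta^{2l-1}\tilde a_l$ has Gaussian integer entries for $l\ge1$. Together with the estimates above, this bounds the length of $\tilde a_l$ polynomially. Each step thus takes time $\operatorname{poly}(L)$.

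Every step except the last covers the interval $[t-\rho_j(t)/8,\ t]$. Since $\rho_j$ is 1-Lipschitz, the integral of $1/\rho_j$ over this interval is at least $1/9$. By Proposition 3.4, the total number of steps on all paths is at most
$$10D+36nD\big(1+\ln(T/\rho_0)\big)=D\operatorname{poly}(L).$$
We stop the algorithm if it meets a singular matrix or exceeds the resulting time bound. By Lemma 3.3, it succeeds with probability at least $1-\beta$. □

## 4. An algorithm for the $(n,k,\Omega)$-bound problem

In this section, we apply Theorem 3.1 first to global minimization and then to tight bounds. We assume nothing about the critical points of the objective. We allow piecewise polynomial objectives in order to treat nonlinear constraints by a penalty.

**Theorem 4.1.** *Let $P\subset\mathbb R^n$ be a nonempty polytope defined by $m$ rational inequalities, and let $d\ge2$.*

(a) *Given a rational polynomial $F$ of degree at most $d$, a randomized algorithm finds a rational $x\in P$ with $F(x)\le\min_PF+\epsilon$ in time $d^n(1+1/d)^m\operatorname{poly}(L)$.*

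(b) *More generally, let $F$ be a $C^1$ function that can be evaluated exactly at rational points in polynomial time. Suppose that at each point its gradient equals that of one of $r$ rational polynomials $p_1,\dots,p_r$ of degree at most $d$, each computable in time $\operatorname{poly}(L)$. Then the same conclusion holds with time $r\,d^n(1+1/d)^m\operatorname{poly}(L+\log r)$.*

*Proof.* It suffices to prove (b). We include $\log r$ in $L$ and assume $\epsilon\le1$. Choose a moderate $R\ge1$ with $P\subseteq[-R,R]^n$. Let $\alpha=\epsilon/(4nR)$ and draw $a$ uniformly from $[-\alpha,\alpha]^n$; only polynomially many digits will be used. A minimizer $x^*$ of $F(x)-a^{\mathsf T}x$ on $P$ satisfies $F(x^*)\le\min_PF+\epsilon/2$.

Each set $I$ of linearly independent constraints, taken as equalities, defines an affine space of dimension $j=n-|I|$. Parametrize it as $x=x_I+U_Iu$, where $u$ consists of $j$ of the coordinates of $x$. Put $q_{i,I}(u)=p_i(x_I+U_Iu)$.

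The point $x^*$ lies in the relative interior of a face of $P$. If it is a vertex, we find it by enumerating the sets $I$ of size $n$. Otherwise, for some $i$ and $I$, its coordinates $u^*\in[-R,R]^j$ satisfy
$$\nabla q_{i,I}(u^*)=U_I^{\mathsf T}a.\tag{4.1}$$

Since $U_I$ contains an identity submatrix, the density of $U_I^{\mathsf T}a$ is at most $(2\alpha)^{-j}$. The image under $\nabla q_{i,I}$ of the set
$$\{u\in[-R,R]^j:\ |\det\nabla^2q_{i,I}(u)|\le\lambda\}$$
has volume at most $\lambda(2R)^j$. Take $\lambda=\beta(\alpha/R)^n/(r2^{m+1})$. By a union bound, with probability at least $1-\beta/2$, every solution in $[-R,R]^j$ of every system (4.1) has a Hessian determinant of modulus greater than $\lambda$. Lemma 3.2 then applies to $\nabla q_{i,I}$ at $u^*$ with a known moderate $\Lambda$.

Fix a sufficiently small moderate $\xi$. For each pair $(i,I)$ with $j\ge1$, apply Theorem 3.1, with accuracy $\xi$ and failure probability $\beta/2$, to
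$$G(u)=(u_1^d,\dots,u_j^d)+\eta^{-1}\big(\nabla q_{i,I}(u)-b\big).$$
Here $\eta>0$ is chosen below and $b$ is a rational vector within $\eta$ of $U_I^{\mathsf T}a$. This map has the form (3.1).

After multiplication by $\eta$, the equation $G(u)=c$ is a perturbation of (4.1). On the unit ball about $u^*$, the perturbation and its derivative are at most $\eta$ times a moderate number independent of $\eta$. By Lemma 3.2(c), for a sufficiently small moderate $\eta$ the equation has a solution within $\xi$ of $u^*$. Thus, with probability at least $1-\beta$, some computed point is within $2\xi$ of $u^*$.

For every computed point, take its real part and map it back to $\mathbb R^n$. Replace the result by a nearest point of $P$ in the maximum norm, found by linear programming. Return the best of these points and the vertices. Since $F$ has a moderate Lipschitz constant on $P$, the choice of $\xi$ can ensure that its value is at most $F(x^*)+\epsilon/2$.

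The total number of paths and vertices is at most
$$r\sum_{l\le n}\binom ml d^{\,n-l}\le r\,d^n(1+1/d)^m.\qquad□$$

For a box, $m=2n$, and $d^n(1+1/d)^{2n}\le(d+3)^n$. We can now state the main algorithmic result.

**Theorem 4.2.** *Let $k\ge2$, let $\Omega$ be $\mathbb R^n$ or $\mathbb R^n_+$, and let $\sigma$ be a rational moment vector given with a margin $\delta$.*

(a) *Let $S$ be the intersection of $\Omega$ with a union of explicitly listed closed rational polyhedra, each defined by at most $m$ inequalities. Then a randomized algorithm computes $Z(S)$ within $\epsilon$ in time*
$$(k+3)^n\,e^{m/k}\operatorname{poly}(L).$$

(b) *Let $S=\{x\in\Omega:s_i(x)\ge0,\ i\le m\}$, where the $s_i$ are rational polynomials of degree at most $k$. Let $S_\epsilon=\{x\in\Omega:s_i(x)\ge-\epsilon,\ i\le m\}$. Then a randomized algorithm computes a number in $[Z(S)-\epsilon,\ Z(S_\epsilon)+\epsilon]$ in time*
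$$2^m(2k+3)^n\operatorname{poly}(L).$$

*Proof.* We implement the oracle of Proposition 2.2. First minimize $g$ over $Q$ within $\epsilon$. A negative value gives outcome (i). Otherwise $g\ge-\epsilon$ on $Q$, and it remains to examine $S\cap Q$.

(a) Take $S'=S$. Minimize $g$ within $\epsilon$ over each nonempty intersection of a polyhedron with $Q$. Each is a polytope defined by at most $m+2n$ inequalities. A value below 1 gives (i), and otherwise (ii) holds.

(b) Take $S'=S_\epsilon$. Let $\Lambda$ be a moderate bound for $|g|$ on $Q$, and put
$$F=g+\frac{1+\Lambda}{\epsilon^2}\sum_i\min(s_i,0)^2.$$
Theorem 4.1(b) applies on $Q$ with $r=2^m$ and $d=2k$. If the returned point has $F(x)<1$, then $g(x)<1$ and $x\in S_\epsilon$, which gives (i). Otherwise $g=F\ge1-\epsilon$ on $S\cap Q$, which gives (ii).

There are polynomially many calls, and we divide $\beta$ among them. Running the procedure with $\epsilon/3$ in place of $\epsilon$ completes the proof. □

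## 5. On the complexity of the $(n,k,\Omega)$-bound problem

In this section, we prove that the exponent in Theorem 4.2 is optimal under SETH. All reductions are deterministic, and the event is always
$$S_0=\{x\in\Omega:x_1\le1\}.$$
Fix a rational $\epsilon\in(0,1/2)$.

**Problem GAP.** We are given a finitely supported rational probability distribution on $\Omega$, its moment vector $\sigma$ of order $k$, and a margin for $\sigma$. Under the promise that $Z(S_0)\le\epsilon$ or $Z(S_0)\ge1-\epsilon$, decide which holds.

We will use interpolation on the lattice $J_k$. Its Lagrange polynomials are
$$\ell_\kappa(u)=\binom{k-\sum_iu_i}{k-|\kappa|}\prod_i\binom{u_i}{\kappa_i},\qquad\kappa\in J_k.\tag{5.1}$$
Thus $J_k$ is *unisolvent*: the matrix $V$ whose columns are the moment vectors of its points is invertible. Any distribution with mass at least $\zeta$ at each point of a unisolvent set has margin $\min(1,\zeta/\|V^{-1}\|_\infty)$, where $V$ is the matrix of that set.

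### 5.1. Moments of high order

The first step is the usual packing of Boolean variables.

**Lemma 5.1.** *Let $k\ge8r$ and $b=\lfloor\log_2(k/(4r))\rfloor$. Given an $r$-CNF formula on at most $(n-1)b$ variables, we can construct a rational polynomial $p$ in $n-1$ variables, of degree at most $k/2$, such that:*

(Y) *if the formula is satisfiable, $p$ has a zero in $[0,k]^{n-1}$;*

(N) *otherwise, $p\ge1$ on $\mathbb R^{n-1}$.*

*The time is polynomial in $N$ and the length of the formula.*

*Proof.* Let $q=2^b$. Each variable $w_i\in\{0,\dots,q-1\}$ represents $b$ Boolean variables. By interpolation, each of its binary digits is a polynomial in $w_i$ of degree less than $q$. The indicator that a clause $c$ is violated is therefore a polynomial $C_c$ of degree at most $rq$. Put
$$p_0(w)=\sum_i\prod_{a=0}^{q-1}(w_i-a)^2+\sum_cC_c(w)^2.$$
Its degree is at most $2rq\le k/2$, and it vanishes at every satisfying assignment.

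Suppose that the formula is unsatisfiable and that $p_0(w)<\gamma$. Then each $w_i$ is within $\gamma^{1/(2q)}$ of $\{0,\dots,q-1\}$. At the nearest grid point, some $C_c$ equals 1. For a sufficiently small moderate $\gamma\le1/4$, this forces $C_c(w)\ge1/2$, a contradiction. We take $p=p_0/\gamma$. □

The next step turns $p$ into a feasible moment vector with only one additional coordinate. This economy is what preserves the exponent. We place almost all the mass near a hypersurface that meets $S_0$ in case (Y) and misses it in case (N). In case (Y), a heavy atom can move into $S_0$, while light atoms compensate for the change in the moments.

**Proposition 5.2.** *Let $n,k\ge2$, and let $p$ be a rational polynomial in $n-1$ variables of degree at most $l=\lfloor k/2\rfloor$. In time polynomial in $N$ and the length of $p$, we can construct a rational distribution $\mu$ on $N$ points of $\mathbb R^n_+$, together with a margin for its moments. For either choice of $\Omega$:*

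(a) *if $p$ has a zero in $[0,k]^{n-1}$, then $Z(S_0)\ge1-\epsilon$;*

(b) *if $p\ge1$ on $\mathbb R^{n-1}$, then $Z(S_0)\le\epsilon$.*

*Proof.* Write $x=(x_1,w)$, and start from the unisolvent nodes $t_\kappa=\kappa+e_1$, $\kappa\in J_k$. For a unisolvent family of nodes $t'$, let $\ell_\kappa(v;t')$ be the value at $v$ of its $\kappa$th Lagrange polynomial. In particular, $\ell_\kappa(t_0;t)$ equals $1_{\kappa=0}$, the indicator that $\kappa=0$.

The interpolation determinant of $t$ is a nonzero integer. By Cramer's rule, there is a moderate $\Lambda\ge1$ with the following property. When $(v,t')$ is within $1/\Lambda$ of $(t_0,t)$ in the maximum norm, $t'$ is unisolvent, and on this neighborhood each $\ell_\kappa(v;t')$ is a $\Lambda$-Lipschitz function of $(v,t')$.

*The nodes.* Put $\theta=\epsilon/(2Nk\Lambda)$ and
$$h(x)=\prod_{j=1}^l(j-x_1)+\eta\,p(w/\theta).$$
Choose the moderate number $\eta>0$ so that $\eta|p(w/\theta)|<\theta2^{-l}$ at every node. The polynomial $h$ has degree $l$.

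Let $A=\{\kappa\in J_k:\kappa_1<l\}$ and $B=J_k\setminus A$. For $\kappa\in A$, the product in $h$ has opposite signs at the points $t_\kappa\pm\theta e_1$, and modulus at least $\theta2^{-l}$ at both. So $h$ changes sign on the segment between them. By bisection, find a rational point $\tilde t_\kappa$ of this segment within $\xi$ of a zero $t_\kappa^*$ of $h$ on the segment. The accuracy $\xi$ is fixed below. For $\kappa\in B$, put $\tilde t_\kappa=t_\kappa^*=t_\kappa$.

*The weights.* Give $\tilde t_\kappa$ mass $\epsilon/(2N)$ if $\kappa\in A\setminus\{0\}$, and mass $\zeta\le\epsilon/(2N)$ if $\kappa\in B$. Give the remaining mass, which is at least $1-\epsilon/2$, to $\tilde t_0$. This defines $\mu$.

Choose first $\zeta$ and then $\xi\le\zeta/\Lambda$, both moderate, so small that
$$\int h^2\,d\mu\le\epsilon\eta^2.$$
This is possible because $h$ vanishes at $t^*_\kappa$ for $\kappa\in A$. All nodes lie in $\mathbb R^n_+$. They are unisolvent and have positive masses, so the moments have a moderate margin.

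*Proof of* (b). On $S_0$ the product in $h$ is nonnegative, so $h\ge\eta$ there. Thus $h^2/\eta^2\ge\chi_{S_0}$. This polynomial has degree at most $k$, and hence $Z(S_0)\le\epsilon$.

*Proof of* (a). Let $w^*\in[0,k]^{n-1}$ be a zero of $p$, and put $v=(1,\theta w^*)$. Then $v\in S_0$ and $h(v)=0$. The pair $(v,\tilde t)$ is within $k\theta$ of $(t_0,t)$, so
$$|\ell_\kappa(v;\tilde t)-1_{\kappa=0}|\le\epsilon/(2N)\qquad(\kappa\in J_k).\tag{5.2}$$

For $\kappa\in B$ we need a smaller bound. The polynomials of degree at most $k$ that vanish at all $t_\kappa^*$ with $\kappa\in A$ form a space of dimension $|B|=|J_{k-l}|$. This space contains the multiples of $h$ of degree at most $k$, which form a space of the same dimension. So the two spaces coincide.

For $\kappa\in B$, the polynomial $\ell_\kappa(\cdot\,;t^*)$ is therefore a multiple of $h$, and it vanishes at $v$. Hence
$$|\ell_\kappa(v;\tilde t)|\le\Lambda\xi\le\zeta\qquad(\kappa\in B).\tag{5.3}$$

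Writing $[x]$ for the unit mass at $x$, define
$$\mu'=\mu+(1-\epsilon)\Big([v]-\sum_\kappa\ell_\kappa(v;\tilde t)\,[\tilde t_\kappa]\Big).$$
By interpolation, $\mu'$ and $\mu$ have the same moments up to order $k$. By (5.2) and (5.3), the measure $\mu'-(1-\epsilon)[v]$ is nonnegative. Thus $Z(S_0)\ge\mu'(S_0)\ge1-\epsilon$. □

### 5.2. Moments of fixed order

Lemma 5.1 needs $k$ to be large. To complete the classification, we treat each fixed $k\ge k_0$ by the same transfer of an atom.

**Proposition 5.3.** *Fix $k\ge k_0$. A 3-SAT instance with $M$ variables and clauses in total reduces in polynomial time to an instance of GAP with $n=O(M)$.*

*Proof.* We use parameters $u=(s,y,\bar y)$, with one coordinate for each literal. Call $u$ *complementary* if $y_i\bar y_i=0$ for all $i$. Let $\lambda_c$ be the sum of the three literal coordinates of clause $c$.

We construct a polynomial map $\Phi$ of degree at most two, and a polynomial $\varphi\ge0$ on $\Omega$ of degree $k_0$, with these properties:

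- for complementary $u\ge0$, we have $\Phi(u)\in\Omega$ and $\varphi(\Phi(u))=0$;
- if the instance is satisfiable, then $\Phi(u^*)\in S_0$ for some complementary $u^*$ with $\|u^*\|_\infty\le1$;
- otherwise, $\varphi\ge1/676$ on $S_0$.

*The case $\Omega=\mathbb R^n_+$.* Let $\Phi(u)=(x_1,y,\bar y,z)$, where $x_1=2+s$ and $z_c=\lambda_c+s$. Put
$$\varphi=\sum_iy_i\bar y_i+\sum_c(z_c+2-x_1-\lambda_c)^2.$$
A satisfying assignment, with $s=-1$, gives $u^*$.

Suppose there is none. At a point of $S_0$, declare the smaller of $y_i,\bar y_i$ false. It is at most $\sqrt\varphi$. A violated clause has $\lambda_c\le3\sqrt\varphi$, so $\sqrt\varphi\ge1-3\sqrt\varphi$. Thus $\varphi\ge1/16$.

*The case $\Omega=\mathbb R^n$.* First pass to an equivalent instance of linear size in which each clause must have exactly one true literal [18]. Put
$$E^2=\sum_i(y_i+\bar y_i-s)^2+\sum_c(\lambda_c-s)^2,\qquad E\ge0.$$
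Let $\Phi(u)=(x_1,u)$, where $x_1=2-s^2+25E^2$, and put
$$\varphi=\sum_i(y_i\bar y_i)^2+(x_1-2+s^2-25E^2)^2.$$
A satisfying assignment, with $s=1$, gives $u^*$.

Suppose there is none. At a point of $S_0$, let $\gamma=\varphi^{1/4}$ and declare the literal of smaller modulus in each pair false. False literals have modulus at most $\gamma$, and true literals are within $E+\gamma$ of $s$. A violated clause gives $|s|\le4E+3\gamma$, and so $s^2\le25(E^2+\gamma^2)$. Therefore
$$-\gamma^2\le x_1-2+s^2-25E^2\le-1+25\gamma^2,$$
which yields $\varphi\ge1/676$.

*The distribution.* Apply (5.1) with degree $2k$ in the parameter space, and let $N'$ be the number of lattice points. For $\deg g\le k$ and $R>0$,
$$g(\Phi(u^*))=\sum_\kappa\ell_\kappa(u^*/R)\,g(\Phi(R\kappa)).$$
Only complementary $\kappa$ contribute, because $\binom0j=0$ for $j\ge1$. Choose a moderate $R$ such that $|\ell_\kappa(u/R)-1_{\kappa=0}|\le\epsilon/(4N')$ whenever $\|u\|_\infty\le1$.

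Let $\mu_0$ put mass $\epsilon/(4N')$ on $\Phi(R\kappa)$ for each complementary $\kappa\ne0$, and the rest on $\Phi(0)$. Then $\int\varphi\,d\mu_0=0$. In the satisfiable case, the displayed identity lets us move mass $1-\epsilon/2$ to $\Phi(u^*)$ without changing the moments, exactly as in Proposition 5.2.

Finally, mix $\mu_0$ with the uniform distribution on $J_k$, giving the latter a moderate weight $\zeta\le\epsilon/2$. This provides a moderate margin. In the satisfiable case, $Z(S_0)\ge(1-\epsilon/2)^2\ge1-\epsilon$. Otherwise $Z(S_0)\le676\,\zeta\max_{J_k}\varphi$, which is at most $\epsilon$ for small $\zeta$. □

### 5.3. The classification

Call a function $k(n)\ge2$ *regular* if it is nondecreasing, computable in time polynomial in $n$, and satisfies $k(n+1)\le2k(n)$.

**Theorem 5.4.** *Let $k=k(n)$ be regular, and let $\Omega$ be $\mathbb R^n$ or $\mathbb R^n_+$. The bound problem for $S_0$, with a given margin, can be solved in randomized time $(k+3)^n\operatorname{poly}(L)$. The following statements hold both for this problem and for GAP.*

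(a) *Let $k\ge k_0$ be constant. The problem is NP-hard. Under ETH, there is a $c>0$ for which it has no algorithm with time $2^{cn}\operatorname{poly}(L)$. Under SETH, for each $\gamma<1$ and all sufficiently large constants $k$, it has no algorithm with time $k^{\gamma n}\operatorname{poly}(L)$.*

(b) *Let $k\to\infty$ and $k\le n^{1+o(1)}$. Under SETH, there is no algorithm with time $k^{\gamma n}\operatorname{poly}(L)$ for any $\gamma<1$. Under ETH, the same holds for some $\gamma>0$, and the problem is not NP-hard.*

(c) *If $k\ge n^{1+c}$ for some $c>0$ and all large $n$, the problem can be solved in randomized polynomial time.*

*Proof.* The upper bound is Theorem 4.2(a). An algorithm for the bound problem solves GAP, so it suffices to prove the lower bounds for GAP.

(a) The first two claims follow from Proposition 5.3 and the sparsification lemma [10]. By that lemma, ETH remains valid when the size of a formula counts its clauses as well as its variables.

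For the third claim, fix $\gamma'\in(\gamma,1)$, and let $r$ be the clause width that SETH provides for $\gamma'$. Lemma 5.1 and Proposition 5.2 encode $M$ variables in dimension $n=\lceil M/b\rceil+1$, where $b\ge\log_2k-\log_2(8r)$. For large $k$ we have $\gamma\log_2k<\gamma'b$. An algorithm with time $k^{\gamma n}\operatorname{poly}(L)$ would then solve $r$-SAT in time $O(2^{\gamma'M})$.

(b) In this range,
$$\log N\le n\log\big(e(1+k/n)\big)=o(n\log k).$$
Fix $r$. Given an $r$-CNF formula on $M$ variables, take the least $n$ with $k(n)\ge8r$ and $(n-1)b\ge M$. By regularity and $k\to\infty$, we have $n\log_2k=(1+o(1))M$.

Lemma 5.1 and Proposition 5.2 produce an instance of GAP in time $\operatorname{poly}(N,M)=2^{o(M)}$. An algorithm with time $k^{\gamma n}\operatorname{poly}(L)$ would thus solve $r$-SAT in time $2^{(\gamma+o(1))M}$ for every $r$. This contradicts SETH if $\gamma<1$, and it contradicts ETH if $\gamma$ is small enough.

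Since $k\to\infty$, the number $N$ grows faster than every power of $n$. Hence $n\log(k+3)=O(N^a)$ for every $a>0$, and our algorithm runs in time $2^{O(L^a)}$ for every $a>0$. A polynomial time reduction from 3-SAT would therefore contradict ETH.

(c) For large $n$ we have $N\ge(k/n)^n\ge k^{nc/(1+c)}$. Thus $(k+3)^n\le k^{3n}\le N^{3(1+c)/c}$. □

## 6. Concluding remarks

For moment vectors given with a margin, we have shown that tight bounds on polyhedra with $O(nk)$ facets can be computed in randomized time $k^n2^{O(n)}\operatorname{poly}(L)$. Under SETH, the exponent cannot be lowered in the range of Theorem 5.4(b), even for a rough estimate of one tail probability from the moments of a known distribution. By Lemma 5.1, Theorem 4.1(a) is optimal in the same sense for minimizing a polynomial over a box.

The results leave several matters open. We have not determined the exact base of the exponential for fixed $k$, nor tried to optimize the polynomial factor. The algorithm uses randomness and does not cover moment vectors on the boundary of the feasible set. Finally, our hard instances have margins of polynomial bit length that may be exponentially small. We do not know whether the exponent is the same for well-conditioned moments.
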